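# A Short Proof of the Sample Complexity of Biased SAA for Inventory Control under Censored Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Fan, Zhang, and Zhou (2026) proved that an upper-biased sample-average approximation (SAA) learns a multi-period inventory policy from censored demand at a near-optimal rate, governed by how well the data cover the optimal policy. We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions. The proof replaces their variance analysis by a Cauchy–Schwarz step that produces two first moments. One is bounded by an explicit potential function, and the other telescopes over time. The same deterministic inequality gives their stationary and online guarantees, with a burn-in term in the regret that is smaller by a factor of the horizon.

## 1. Introduction

In a lost-sales inventory system, sales records reveal demand only up to the stock that was available. Learning a replenishment policy from such records is difficult for two reasons. High demand levels are observed less often than low ones, and an ordering mistake can persist through leftover stock.

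Han, Fan, Zhang, and Zhou (2026), henceforth HFZZ, address both difficulties by planning with a deliberately biased estimate of the demand CDFs. For $T$ periods and demands bounded by $M$, their main offline result (Theorem 5.4) bounds the cost gap of their algorithm DP-UCB by $\tilde{\mathcal O}(MT/\sqrt{\mathcal N^\star})$ plus a burn-in term. The effective sample size $\mathcal N^\star$ weights each demand level by how often the optimal policy stocks above it.

Their proof has several layers. It derives a cost decomposition from transport matrices and time-reversed random walks. It then converts CDF errors into variances by dyadic peeling and bounds the total variance in three parts. One part requires an overshoot estimate with a long combinatorial proof. This suggests the following question.

> *Question: Can the coverage-dependent guarantee be obtained directly from the Bellman recursion, without analyzing variances along the inventory process?*

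We show that it can.

### 1.1 Contributions

**A first-moment bound on the cost gap.** Theorem 3.4 is a deterministic bound for any demand model whose CDFs $\hat F$ lie on one side of the true CDFs $F$. Its proof uses the product form of the Bernstein radius, which is essentially $\sqrt{F(1-\hat F)/n}$. Cauchy–Schwarz separates the two factors. The factor $F$ yields the expected cost-to-go of leftover stock, which is controlled in every period. The factor $1-\hat F$ yields the cost-to-go removed by demand, whose sum over periods telescopes.

**The offline theorem at full strength.** Theorem 5.2 is Theorem 5.4 of HFZZ, with their factor $\log(eN)$ replaced by $\log(e\min\{N,T\})$, where $N$ is the number of trajectories. Its proof consists of Theorem 3.4, three short lemmas, and a Chernoff bound. Table 1 compares the two arguments.

| Step | HFZZ | This work |
|---|---|---|
| Cost gap to model error | Transport matrices, reversed random walks, ordering of base-stock levels | One telescoping sum (Lemma 3.1) |
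| Leftover stock | Backward event decomposition and an induction over events | One potential function (Lemma 3.3) |
| Accumulated error | Peeling, a variance identity, three variance terms | Cauchy–Schwarz and Chebyshev's sum inequality (Theorem 3.4) |

*Table 1. Ingredients of the two proofs of the offline theorem.*

**The online theorem from the same inequality.** HFZZ carry out a second variance analysis for their online algorithm DP-LCB. Here Theorem 3.4 covers both directions of bias. It reduces the horizon dependence of the burn-in term in the regret from $T^3$ to $T^2$, and from $T^2$ to $T$ under stationary demand. We also recover their uniform-error bound and their decomposition identity, although the main proof needs neither. We do not revisit their lower bounds or their discretization of continuous demand.

### 1.2 Other Related Works

**Data-driven Inventory Control.** Guarantees for uncensored demand include those of Levi et al. (2007), Cheung and Simchi-Levi (2019), and Xie et al. (2024). Qin et al. (2026) obtain sharp censored rates under known coverage caps and conditionally independent logging. Their result does not cover adaptive data or the instance-dependent quantity $\mathcal N^\star$. They also observe that, in the stationary problem, estimating values is easier from an empty start, which is the start used in our analysis. Chen et al. (2026) study censoring that depends on current demand.

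The algorithms and the effective sample size are due to HFZZ, and several of our steps have counterparts in their paper. Lemma 3.1(a) is the consequence they draw from their Proposition 3.2, and Proposition 5.1 repackages their Propositions 5.1–5.2. The case $\hat F=F$ of Lemma 3.3 is a version of their overshoot estimate, whose proof also involves running maxima of base-stock levels. Their uniform-error analysis uses summation by parts and a telescoping sum related to Lemma 3.2. We prove all of these steps below and assume none of their results.

**General RL.** The identity behind Lemma 3.1 is the standard value-difference decomposition (Cai et al. 2020, Jin et al. 2021). We apply it to the pseudo-cost used by Agrawal and Jia (2019). Self-bounding inequalities are common in sharp RL analyses (Azar et al. 2017, Li et al. 2024) and also appear in HFZZ. Our online proof sums inverse counts in the manner of Jaksch et al. (2010). Replacing a variance by a product of first moments is in the spirit of Bhatia and Davis (2000).

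## 2. Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$, $[n]_+=\{0,\dots,n\}$, and $\nabla f(j)=f(j+1)-f(j)$. Sums such as $\sum_{j<y}$ start at $0$, and empty sums vanish. The sum $\sum_{t,j}$ runs over $t\in[T]$ and $j\in[M-1]_+$. Throughout, $\delta\in(0,1/2)$ and $\ell:=\log(eT)$.

**Multi-Period Inventory Control.** The demands $d_1,\dots,d_T\in[M]_+$ are independent, with CDFs $F_t$. In period $t$, the inventory $x_t$ is raised to an integer level $y_t\in[x_t,M]$. The cost $h_t(y_t-d_t)_++b_t(d_t-y_t)_+$ is paid, and $x_{t+1}=(y_t-d_t)_+$. The gap $\Delta(x;\pi)$ is the expected total cost of a policy $\pi$ from $x_1=x\in[M]_+$, minus the optimal one.

We assume $0\le h_t\le h_\infty$ and $0\le b_t\le b_\infty$, and put $\kappa:=h_\infty+b_\infty$. Then $\Delta\le\kappa MT$. Scaling the costs leaves the policies below unchanged, so *in Section 3 and in all proofs we take $\kappa=1$*.

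**Optimal Policy and Dynamic Programming.** Subtracting $b_td_t$ from the period cost changes neither gaps nor optimal decisions. We therefore work with the pseudo-cost $(h_t+b_t)(y_t-d_t)_+-b_ty_t$.

A *model* is a sequence of CDFs $\hat F_t$ on $[M]_+$, with expectation $\hat{\mathbb E}$. Its dynamic program (DP) is $\hat V_{T+1}=0$ and
$$
\hat W_t(y)=-b_ty+\hat{\mathbb E}\big[(h_t+b_t)(y-d_t)_++\hat V_{t+1}((y-d_t)_+)\big],\qquad \hat V_t(x)=\min_{x\le y\le M}\hat W_t(y).
$$
The derivative $\hat D_t:=\nabla\hat W_t$ satisfies
$$
\hat D_t(j)=-b_t+\hat{\mathbb E}\big[\big(h_t+b_t+\nabla\hat V_{t+1}(j-d_t)\big)\mathbf 1\{d_t\le j\}\big].\tag{2.1}
$$
Let $s_t$ be the least $j$ with $\hat D_t(j)\ge0$, or $M$ if there is none. If $\nabla\hat V_{t+1}$ is nonnegative and nondecreasing, then $\hat D_t$ is nondecreasing, and hence
$$
\hat V_t(x)=\hat W_t(x\vee s_t),\qquad \nabla\hat V_t=(\hat D_t)_+.\tag{2.2}
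$$
By backward induction, these properties hold for all $t$. The model's optimal policy $\hat\pi$ is the base-stock policy $y_t=x_t\vee s_t$.

For $\hat F=F$ we write $V_t^\star,D_t^\star,s_t^\star,\pi^\star$. The true pseudo-cost-to-go of a base-stock policy $\pi$ is $V_t^\pi$. The symbols $\mathbb P^\pi$ and $\mathbb E^\pi$ refer to running $\pi$ from $x_1=0$ under fresh true demands, with the model held fixed.

**Data-Driven Policy Learning.** The data are pairs $(y_t^k,\bar d_t^k)$, where $\bar d_t^k=y_t^k\wedge d_t^k$ and $k$ indexes trajectories. The levels may be chosen adaptively. We assume only that $d_t^k$ has CDF $F_t$ conditional on the past, including $y_t^k$.

The offline learner receives $N$ trajectories and is judged by $\max_x\Delta(x;\hat\pi)$. The online learner runs policies $\pi^{(1)},\dots,\pi^{(K)}$ from arbitrary initial inventories and is judged by $\mathrm{Regret}(K)=\sum_{k=1}^K\max_x\Delta(x;\pi^{(k)})$.

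## 3. Cost Gap of Base-Stock Policies under One-Sided Bias

In this section we fix a model and bound the gap of $\hat\pi$ deterministically. The model is *upper-biased* if $\hat F_t\ge F_t$ for all $t$, and *lower-biased* if $\hat F_t\le F_t$ for all $t$. The three lemmas are proved in Appendix A.

For $t\in[T+1]$, define
$$
\gamma_t(j):=1+\nabla\hat V_t(j),\qquad \Gamma_t(x):=\sum_{j<x}\gamma_t(j)=x+\hat V_t(x)-\hat V_t(0),
$$
and set $\gamma_t(j):=0$ for $j<0$. By (2.2), $\gamma_t$ is nondecreasing, and for $t\le T$ it equals $1$ on $0\le j<s_t$.

**From the cost gap to CDF errors.** Writing a function $f$ on $[M]_+$ as the sum of its increments gives
$$
\mathbb E f((y-d_t)_+)=f(0)+\sum_{i<y}F_t(i)\,\nabla f(y-1-i),\tag{3.1}
$$
and likewise under $\hat{\mathbb E}$. Therefore, whenever $0\le\nabla f\le\gamma_{t+1}$,
$$
\big|(\hat{\mathbb E}-\mathbb E)f((y-d_t)_+)\big|\le \mathrm{err}_t(y):=\sum_{i<y}|\hat F_t(i)-F_t(i)|\,\gamma_{t+1}(y-1-i).\tag{3.2}
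$$
Let $\mathcal E(\pi):=\sum_{t=1}^T\mathbb E^\pi\,\mathrm{err}_t(y_t)$ be the error accumulated along $\pi$.

**Lemma 3.1 (Value difference).**

*(a) Every base-stock policy $\pi$ satisfies $\max_x\Delta(x;\pi)=\Delta(0;\pi)$.*

*(b) We have $V_1^{\hat\pi}(0)-\hat V_1(0)\le\mathcal E(\hat\pi)$, and $\mathbb E^{\pi^\star}[\hat V_t(x_t)-V_t^\star(x_t)]\le\mathcal E(\pi^\star)$ for all $t\in[T+1]$.*

*(c) An upper-biased model has $\hat V_t\ge V_t^{\hat\pi}\ge V_t^\star$. A lower-biased model has $\hat V_t\le V_t^\star$.*

**Two first moments.** The first quantity we need is the marginal cost removed by one period of model demand,
$$
r_t(j):=\gamma_{t+1}(j)-\hat{\mathbb E}\gamma_{t+1}(j-d_t)\ge0.
$$
A single $r_t(j)$ can be of order $T$, but the sum over all periods is at most $T$.

**Lemma 3.2 (Depletion).** *For $t\in[T]$ and $j\in[M-1]_+$,*
$$
\hat{\mathbb E}\gamma_{t+1}(j-d_t)\le\gamma_t(j)\le1+\hat{\mathbb E}\gamma_{t+1}(j-d_t).\tag{3.3}
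$$
*Consequently, $\gamma_{t+1}\le T$ and $\sum_{t=1}^Tr_t(j)\le T$.*

The second quantity is the cost-to-go of leftover stock. Although $\Gamma_t$ can be of order $MT$, its mean is at most $M$ plus the accumulated error.

**Lemma 3.3 (Leftover stock).** *For every model and every $t\in[T+1]$,*
$$
\mathbb E^{\hat\pi}\Gamma_t(x_t)\le M+\mathcal E(\hat\pi).
$$
*If the model is upper-biased, the same inequality holds with $\pi^\star$ in place of $\hat\pi$.*

**The cost gap bound.** We measure CDF errors by
$$
\chi(p,q):=\frac{(p-q)^2}{(p\vee q)\,(1-p\wedge q)},\qquad \chi(p,p):=0.
$$
This one expression accounts for both terms of a Bernstein radius.

**Theorem 3.4.** *Suppose that the model is upper-biased and $\bar\pi:=\pi^\star$, or that it is lower-biased and $\bar\pi:=\hat\pi$. Suppose also that $\chi(F_t(j),\hat F_t(j))\le\zeta_{t,j}$ for all $t,j$, where $\zeta_{t,j}$ is nondecreasing in $j$. Then, with $S:=\sum_{t,j}\mathbb P^{\bar\pi}(y_t>j)\,\zeta_{t,j}$,*
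$$
\max_x\Delta(x;\hat\pi)\le3\sqrt{MT\ell S}+3T\ell S.
$$

*Proof of Theorem 3.4.* Write $\mathcal E=\mathcal E(\bar\pi)$. By Lemma 3.1(c), $\Delta(0;\hat\pi)$ is at most $\hat V_1(0)-V_1^\star(0)$ under upper bias, and at most $V_1^{\hat\pi}(0)-\hat V_1(0)$ under lower bias. Parts (a) and (b) then give $\max_x\Delta(x;\hat\pi)\le\mathcal E$. To bound $\mathcal E$, put
$$
Z_t(y):=\sum_{i<y}\zeta_{t,i},\qquad A_t(y):=\mathbb E\,\Gamma_{t+1}((y-d_t)_+).
$$

**Step 1: split the radius.** We have $(p\vee q)(1-p\wedge q)\le p(1-q)+|p-q|$. Hence $\chi(p,q)\le\zeta$ implies
$$
|p-q|\le\sqrt{\zeta\,p(1-q)}+\zeta.\tag{3.4}
$$
Fix $t$ and $y\ge1$, and for $i<y$ set
$$
a_i=F_t(i)\,\gamma_{t+1}(y-1-i),\qquad c_i=(1-\hat F_t(i))\,\gamma_{t+1}(y-1-i).
$$
By (3.1),
$$
\sum_{i<y}a_i=A_t(y),\qquad \sum_{i<y}c_i=\Gamma_{t+1}(y)-\hat{\mathbb E}\,\Gamma_{t+1}((y-d_t)_+)=\sum_{j<y}r_t(j).
$$
The sequence $c_i$ is nonincreasing and $\zeta_{t,i}$ is nondecreasing. Chebyshev's sum inequality therefore gives $\sum_{i<y}\zeta_{t,i}c_i\le y^{-1}Z_t(y)\sum_{i<y}c_i$. Using (3.4), $\gamma_{t+1}\le T$, and Cauchy–Schwarz, we obtain
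$$
\mathrm{err}_t(y)\le TZ_t(y)+\sum_{i<y}\sqrt{a_i\cdot\zeta_{t,i}c_i}\le TZ_t(y)+\Big(Z_t(y)\,\frac{A_t(y)}{y}\sum_{j<y}r_t(j)\Big)^{1/2}.
$$

**Step 2: make the depletion term independent of $y$.** Let $\omega_j:=\min\{1/(j+1),\,T/M\}$. For $j<y$, the ratio $A_t(y)/y$ is at most $A_t(y)/(j+1)$ and at most $T$. It is therefore at most $(A_t(y)+M)\,\omega_j$. With $\rho_t:=\sum_{j<M}\omega_jr_t(j)$, this yields
$$
\mathrm{err}_t(y)\le TZ_t(y)+\sqrt{Z_t(y)\,(A_t(y)+M)\,\rho_t},\tag{3.5}
$$
which also holds at $y=0$. The numbers $\rho_t$ are deterministic, and Lemma 3.2 gives
$$
\sum_{t=1}^T\rho_t\le T\sum_{j<M}\omega_j\le T\int_0^M\min\{1/u,\,T/M\}\,du=T\ell.
$$

**Step 3: sum over periods.** By definition, $\sum_t\mathbb E^{\bar\pi}Z_t(y_t)=S$. By Lemma 3.3, $\mathbb E^{\bar\pi}A_t(y_t)=\mathbb E^{\bar\pi}\Gamma_{t+1}(x_{t+1})\le M+\mathcal E$. Evaluate (3.5) at $y_t$, take expectations, sum over $t$, and apply Cauchy–Schwarz:
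$$
\mathcal E\le TS+\sqrt{S\,(2M+\mathcal E)\,T\ell}\le TS+\sqrt{2MT\ell S}+\tfrac12T\ell S+\tfrac12\mathcal E.
$$
Rearranging and using $\ell\ge1$ completes the proof. ∎

## 4. Performance Bound under Uniform CDF Error

The lemmas of Section 3 also handle errors of either sign when these are uniformly small. This recovers Corollary 4.1 of HFZZ, from which their uncensored rates follow. The proof is in Appendix B.

**Corollary 4.1.** *If $\max_t\|\hat F_t-F_t\|_\infty\le\epsilon$, then $\max_x\Delta(x;\hat\pi)\le\kappa M(8T\epsilon+16T^3\epsilon^2)$.*

## 5. Offline Learning with Upper-Biased SAA

We first show that the estimators of HFZZ satisfy the hypothesis of Theorem 3.4, and then deduce the main theorem.

### 5.1 The Biased Estimators

Consider $n$ adaptively censored observations $(y_k,\bar d_k)$ of a single CDF $F$, and a parameter $L\ge\log2$. For $j\in[M-1]_+$, let
$$
n_j=\sum_k\mathbf 1\{y_k>j\},\qquad \tilde F(j)=\frac1{n_j}\sum_k\mathbf 1\{y_k>j,\ \bar d_k\le j\},\qquad \xi_j=\frac{L}{n_j\vee1},
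$$
with $\tilde F(j)=1$ if $n_j=0$. Using the radius $\tilde{\mathcal C}_j=8\sqrt{\tilde F(j)(1-\tilde F(j))\xi_j}+24\xi_j$, the estimators are
$$
F^{\rm UCB}(j)=1\wedge\max_{i\le j}\big(\tilde F(i)+\tilde{\mathcal C}_i\big),\qquad F^{\rm LCB}(j)=0\vee\max_{i\le j}\big(\tilde F(i)-\tilde{\mathcal C}_i\big).
$$
Both equal $1$ at $M$. The following consequence of the Chernoff bound is proved in Appendix C.

**Proposition 5.1.** *With probability at least $1-2Mne^{-2L}$, we have $F^{\rm LCB}\le F\le F^{\rm UCB}$, and*
$$
\chi(F(j),q)\le560\,\xi_j\qquad\text{for all }j\in[M-1]_+\text{ and }q\in[F^{\rm LCB}(j),F^{\rm UCB}(j)].
$$

### 5.2 Sample Complexity of DP-UCB

DP-UCB builds $F_t^{\rm UCB}$ from the period-$t$ data with $L=\log(MTN/\delta)$, and returns the optimal policy $\hat\pi$ of this model. The effective sample size is defined by
$$
\frac1{\mathcal N^\star}=\frac1{MT}\sum_{t,j}\frac{\mathbb P^{\pi^\star}(y_t>j)}{N_{t,j}\vee1},\qquad N_{t,j}=\sum_{k=1}^N\mathbf 1\{y_t^k>j\}.
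$$

**Theorem 5.2 (Main theorem).** *Let $\lambda=\log(e\min\{N,T\})$. With probability at least $1-\delta$, the output of DP-UCB satisfies*
$$
\max_x\Delta(x;\hat\pi)\le1680\,(h_\infty+b_\infty)M\bigg[T\sqrt{\frac{\lambda\log(MTN/\delta)}{\mathcal N^\star}}+\frac{T^2\lambda\log(MTN/\delta)}{\mathcal N^\star}\bigg].
$$

Since $\lambda\le\log(eN)$, this contains Theorem 5.4 of HFZZ.

*Proof of Theorem 5.2.* The event of Proposition 5.1 holds in all periods except with probability $2MTNe^{-2L}=2\delta^2/(MTN)\le\delta$. We work on this event, where the model is upper-biased.

Suppose first that $T\le N$, so that $\lambda=\ell$. The counts $N_{t,j}$ are nonincreasing in $j$. Hence Theorem 3.4 applies with $\zeta_{t,j}=560L/(N_{t,j}\vee1)$ and $S=560LMT/\mathcal N^\star$, which gives the claim.

If $T>N$, a cruder bound suffices. Never ordering has pseudo-cost zero from an empty start, so Lemma 3.1(c) gives $V_1^{\hat\pi}(0)\le\hat V_1(0)\le0$. The period-$t$ pseudo-cost is at least $-y_t$. By Lemma 3.1(a) and $N_{t,j}\vee1\le N$,
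$$
\max_x\Delta(x;\hat\pi)\le-V_1^\star(0)\le\sum_{t,j}\mathbb P^{\pi^\star}(y_t>j)\le\frac{NMT}{\mathcal N^\star}\le\frac{MT^2}{\mathcal N^\star}.
$$
This is at most the second term of the stated bound. ∎

### 5.3 Stationary Demand

When $F_1=\dots=F_T$, aggregated DP-UCB builds one estimator from all $NT$ observations, with the same $L$. Define $\mathcal N^\star_{\sf agg}$ by replacing $N_{t,j}$ with $\sum_\tau N_{\tau,j}$ in $\mathcal N^\star$. Applying Proposition 5.1 once with $n=NT$, and then Theorem 3.4 with $S=560LMT/\mathcal N^\star_{\sf agg}$, gives the following result.

**Theorem 5.3.** *Under stationary demand, Theorem 5.2 holds for aggregated DP-UCB, with $\mathcal N^\star_{\sf agg}$ in place of $\mathcal N^\star$ and with $\lambda=\log(eT)$.*

This contains Theorem 5.6 of HFZZ, which has $\log(eNT)$ in place of $\lambda$.

## 6. Online Learning with Lower-Biased SAA

DP-LCB orders up to $M$ in every period of episode 1. Before each later episode, it builds $F_t^{\rm LCB}$ from all earlier period-$t$ data with $L=\log(MTK^2/\delta)$. Its model for period $t$ is the pointwise maximum of all such estimates built so far, and it runs the optimal policy of this model. Under stationary demand, the aggregated version pools the data of all periods.

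The lower-biased case of Theorem 3.4 weights errors by the policy being executed. These are the same probabilities with which the counts grow, so the regret reduces to a sum of inverse counts. Appendix D gives the details.

**Theorem 6.1.** *Let $\nu=1$ for DP-LCB, and let $\nu=T$ for aggregated DP-LCB under stationary demand. There is an absolute constant $c$ such that, with probability at least $1-\delta$,*
$$
\mathrm{Regret}(K)\le c\,(h_\infty+b_\infty)M\bigg[TL\sqrt{\frac{K\ell}{\nu}}+\frac{T^2L^2\ell}{\nu}\bigg].
$$
*When $\nu=1$, the factor $\ell$ may be replaced by $\log(e\min\{K,T\})$.*

Since $L\le2\log(KMT/\delta)$, this recovers Theorems 6.4 and 6.5 of HFZZ, with one power of $T$ removed from each burn-in term.

## Appendix A. Proof of Results in Section 3

### A.1 Proof of Lemma 3.1

(a) Let $\pi$ have base-stock levels $s_t'$. We show $\nabla V_t^\pi\le\nabla V_t^\star$ by backward induction, starting from zero at $T+1$. For $j<s_t'$, we have $\nabla V_t^\pi(j)=0$. For $j\ge s_t'$, it equals the right-hand side of (2.1) with $\mathbb E$ and $V_{t+1}^\pi$ in place of $\hat{\mathbb E}$ and $\hat V_{t+1}$, so it is at most $D_t^\star(j)$. In both cases it is at most $D_t^\star(j)_+=\nabla V_t^\star(j)$. Thus $\Delta(\cdot\,;\pi)=V_1^\pi-V_1^\star$ is nonincreasing.

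(b) and (c). Let $f_t(x)=(h_t+b_t)x+\hat V_{t+1}(x)$ and $\iota_t(y)=(\hat{\mathbb E}-\mathbb E)f_t((y-d_t)_+)$. Since $0\le\nabla f_t\le\gamma_{t+1}$, inequality (3.2) gives $|\iota_t|\le\mathrm{err}_t$. By (3.1), $\iota_t\ge0$ under upper bias and $\iota_t\le0$ under lower bias.

Given $y_\tau$, the true mean of the period-$\tau$ pseudo-cost plus $\hat V_{\tau+1}(x_{\tau+1})$ is $\hat W_\tau(y_\tau)-\iota_\tau(y_\tau)$. Telescoping along any base-stock policy $\pi$ started from $x_t=x$ gives
$$
\hat V_t(x)-V_t^\pi(x)=\sum_{\tau=t}^T\mathbb E\Big[\iota_\tau(y_\tau)-\big(\hat W_\tau(y_\tau)-\hat V_\tau(x_\tau)\big)\Big].\tag{A.1}
$$
The term in parentheses is nonnegative, and it vanishes for $\pi=\hat\pi$. Taking $\pi=\hat\pi$ gives the first claims of (b) and (c). Taking $\pi=\pi^\star$ and dropping that term gives the second claims, after averaging over $x_t$ in (b). ∎

**Remark A.1.** Subtract (A.1) for $\hat\pi$ from (A.1) for $\pi^\star$, at $t=1$ and $x=0$, and expand in increments. The result is
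$$
\Delta(0;\hat\pi)=\sum_{t,j}\big[\mathbb P^{\pi^\star}(y_t>j)-\mathbb P^{\hat\pi}(y_t>j)\big]\nabla\iota_t(j)+\sum_{t,j}\big[\mathbf 1\{j\ge s_t^\star\}-\mathbf 1\{j\ge s_t\}\big]\,\mathbb P^{\pi^\star}(x_t\le j)\,\hat D_t(j).
$$
Together with Lemma 3.1(a), this is the cost decomposition of HFZZ (Theorem 3.6), where $-\nabla\iota_t$ is written as $\Delta\mathbf A_t(s_{t+1})\hat{\mathbf D}_{t+1}+\Delta\mathbf c_t$.

### A.2 Proof of Lemma 3.2

Write $G=\hat{\mathbb E}\gamma_{t+1}(j-d_t)\ge0$. By (2.1),
$$
G-\hat D_t(j)=(1-h_t)\hat F_t(j)+b_t(1-\hat F_t(j))\in[0,1].
$$
Hence $\hat D_t(j)_+\le G\le1+\hat D_t(j)_+$, which is (3.3).

The right inequality of (3.3) says that $r_t(j)\le1+\gamma_{t+1}(j)-\gamma_t(j)$. Summing over $t$ and using $\gamma_{T+1}(j)=1\le\gamma_1(j)$ gives $\sum_tr_t(j)\le T$. Since $r_t\ge0$, we also have $\gamma_t\le1+\gamma_{t+1}$, so $\gamma_{t+1}\le T+1-t\le T$. ∎

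### A.3 Proof of Lemma 3.3

Fix $t$. Let $m_\tau=\max\{s_\tau,\dots,s_{t-1}\}$ for $\tau<t$, and let $m_t=0$. Define the potential
$$
\Psi_\tau(x):=\sum_{m_\tau\le j<x}\gamma_\tau(j),
$$
so that $\Psi_1(0)=0$ and $\Psi_t=\Gamma_t$. For $\tau<t$ and $y=x\vee s_\tau$, the left inequality of (3.3) gives
$$
\hat{\mathbb E}\,\Psi_{\tau+1}((y-d_\tau)_+)=\hat{\mathbb E}\sum_{m_{\tau+1}+d_\tau\le j<y}\gamma_{\tau+1}(j-d_\tau)\le\sum_{m_{\tau+1}\le j<y}\gamma_\tau(j)=\Psi_\tau(x)+m_\tau-m_{\tau+1}.
$$
To verify the last equality, consider two cases.

- If $s_\tau\le m_{\tau+1}$, then $m_\tau=m_{\tau+1}$ and the range of summation is $[m_\tau,x)$.
- Otherwise $m_\tau=s_\tau$, and the range splits into $[m_{\tau+1},s_\tau)$, where $\gamma_\tau=1$, and $[s_\tau,x)$.

By (3.2), replacing $\hat{\mathbb E}$ with $\mathbb E$ adds at most $\mathrm{err}_\tau(y)$. Summing over $\tau<t$ along $\hat\pi$ gives
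$$
\mathbb E^{\hat\pi}\Gamma_t(x_t)\le m_1+\mathcal E(\hat\pi)\le M+\mathcal E(\hat\pi).
$$

Under upper bias, Lemma 3.1(c) gives $\hat V_t(0)\ge V_t^\star(0)$, and therefore
$$
\Gamma_t(x_t)\le\big[x_t+V_t^\star(x_t)-V_t^\star(0)\big]+\big[\hat V_t(x_t)-V_t^\star(x_t)\big].
$$
Under $\pi^\star$, the first bracket has mean at most $M$, by the claim just proved applied to the model $F$. The second has mean at most $\mathcal E(\pi^\star)$, by Lemma 3.1(b). ∎

## Appendix B. Proof of Corollary 4.1

If $T\epsilon>1/4$, then $\Delta\le MT\le16MT^3\epsilon^2$. Otherwise, with $A_t$ as in the proof of Theorem 3.4, inequality (3.2) gives
$$
\mathrm{err}_t(y)\le\epsilon\,\Gamma_{t+1}(y)=\epsilon\Big(\hat{\mathbb E}\,\Gamma_{t+1}((y-d_t)_+)+\sum_{j<y}r_t(j)\Big)\le\epsilon\Big(A_t(y)+\mathrm{err}_t(y)+\sum_{j<M}r_t(j)\Big).
$$
For $\mathcal E=\mathcal E(\hat\pi)$, Lemmas 3.2 and 3.3 now yield
$$
\mathcal E\le\epsilon\,[T(M+\mathcal E)+\mathcal E+MT]\le2T\epsilon\,(M+\mathcal E).
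$$
Hence $V_1^{\hat\pi}(0)-\hat V_1(0)\le\mathcal E\le4MT\epsilon$.

Exchanging the roles of $F$ and $\hat F$ shows that the pseudo-cost of $\pi^\star$ under $\hat F$, from an empty start, is at most $V_1^\star(0)+4MT\epsilon$. That pseudo-cost is at least $\hat V_1(0)$. Thus $\Delta(0;\hat\pi)\le8MT\epsilon$, and Lemma 3.1(a) completes the proof. ∎

## Appendix C. Proof of Proposition 5.1

Fix $j$, and write $p=F(j)$, $\tilde p=\tilde F(j)$, $\xi=\xi_j$, $C=\tilde{\mathcal C}_j$, and $\eta=|\tilde p-p|$. We use twice that $u(1-u)$ is 1-Lipschitz on $[0,1]$.

**Step 1: $\eta\le C/4$ except with probability $2ne^{-2L}$.** If $n_j=0$, then $C/4=6L>1$. If $n_j\ge1$ and $p\in\{0,1\}$, then $\eta=0$ almost surely. So let $p\in(0,1)$.

On $\{y_k>j\}$, the events $\bar d_k\le j$ and $d_k\le j$ coincide. Conditioning on one observation at a time gives, for every real $\theta$,
$$
\mathbb E\exp\big(n_j[\theta\tilde p-\log(1-p+pe^\theta)]\big)=1.
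$$
Markov's inequality, optimized over $\theta$, yields $\mathbb P(n_j=m,\ \tilde p\ge u)\le e^{-m\,\mathrm{kl}(u,p)}$ for $u>p$, and likewise for the lower tail. Here $\mathrm{kl}$ is the Bernoulli relative entropy. By a union bound over $m\in[n]$, except with probability $2ne^{-2L}$, either $n_j=0$ or
$$
2\xi\ge\mathrm{kl}(\tilde p,p)=\int_{\tilde p}^{p}\frac{u-\tilde p}{u(1-u)}\,du\ge\frac{\eta^2}{2\,(\tilde p(1-\tilde p)+\eta)}.
$$
In the latter case, $\eta\le2\sqrt{\tilde p(1-\tilde p)\xi}+4\xi\le C/4$. We now work on the event that $\eta\le C/4$ for every $j$.

**Step 2: the endpoints at one coordinate.** Let $q_j^+=1\wedge(\tilde p+C)$ and $q_j^-=0\vee(\tilde p-C)$, so that $q_j^-\le p\le q_j^+$. With $\sigma^2=p(1-p)$,
$$
C\le8\sqrt{(\sigma^2+C/4)\,\xi}+24\xi\le8\sigma\sqrt\xi+C/2+32\xi.
$$
For $q\in\{q_j^-,q_j^+\}$, the distance $g=|q-p|$ thus satisfies $g\le5C/4\le20\sigma\sqrt\xi+80\xi$. Multiplying by $g$ and using $20\sigma\sqrt\xi\,g\le g^2/2+200\sigma^2\xi$ gives $g^2\le(400\sigma^2+160g)\,\xi$. Both $\sigma^2$ and $g$ are at most $(p\vee q)(1-p\wedge q)$, so $\chi(p,q_j^\pm)\le560\,\xi_j$.

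**Step 3: the running maxima.** For $u<v$,
$$
\chi(u,v)=\Big(1-\frac uv\Big)\Big(1-\frac{1-v}{1-u}\Big),
$$
so $\chi$ does not increase when the interval between its arguments shrinks.

Since $F$ is nondecreasing, $q_j^-\le F^{\rm LCB}(j)\le F(j)$. This settles the values $q\le F(j)$.

Next, $F^{\rm UCB}(j)=q_i^+$ for some $i\le j$, and $F(i)\le F(j)\le q_j^+\le q_i^+$. For $F(j)\le q\le q_i^+$, it follows that
$$
\chi(F(j),q)\le\chi(F(i),q_i^+)\le560\,\xi_i\le560\,\xi_j.\qquad∎
$$

## Appendix D. Proof of Theorem 6.1

The first episode contributes at most $MT$, so assume $K\ge2$. Let $N_{t,j}^{(k)}$ be the count used for $(t,j)$ before episode $k$, pooled over periods if $\nu=T$.

The algorithm builds at most $KT/\nu$ estimators, each from at most $K\nu$ observations. All of them satisfy Proposition 5.1 except with probability $2MTK^2e^{-2L}\le\delta/2$. On this event, the model of episode $k\ge2$ lies between the current $F_t^{\rm LCB}$ and $F_t$. Theorem 3.4 then applies with
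$$
S_k=560L\sum_{t,j}\frac{\mathbb P^{\pi^{(k)}}(y_t>j)}{N_{t,j}^{(k)}}.
$$

There are $MT/\nu$ distinct counters. Each equals $\nu$ after episode 1 and grows by at most $\nu$ per episode. Their average relative increase in episode $k\ge2$ is
$$
X_k:=\frac{\nu}{MT}\sum_{t,j}\frac{\mathbf 1\{y_t^k>j\}}{N_{t,j}^{(k)}}\in[0,1].
$$
Each relative increase $a\in[0,1]$ satisfies $a\le2\log(1+a)$. The logarithms telescope, giving $\sum_{k\ge2}X_k\le2\log K$.

Let $\mu_k$ be the conditional mean of $X_k$ at the start of episode $k$. Since $e^{-a}\le1-a/2$ on $[0,1]$, we have $\mathbb E\exp\big(\sum_{k\ge2}(\mu_k/2-X_k)\big)\le1$. Hence, except with probability $\delta/2$,
$$
\sum_{k\ge2}\mu_k\le4\log K+2\log(2/\delta)\le4L.
$$

A larger initial inventory can only increase each $y_t$, so $S_k\le560L(MT/\nu)\mu_k$. Therefore $\Sigma:=\sum_{k\ge2}S_k\le2240\,MTL^2/\nu$. Theorem 3.4 and Cauchy–Schwarz give
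$$
\mathrm{Regret}(K)\le MT+3\sqrt{KMT\ell\,\Sigma}+3T\ell\,\Sigma,
$$
which is the stated bound because $T\le T^2/\nu$.

Finally, if $\nu=1$ and $K<T$, then $\mathrm{Regret}(K)\le KMT\le MT^2$. This proves the last assertion. ∎
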